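# An exact covariance criterion for complete consistency of weighted regression estimators with Gaussian-subordinated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed design model $Y_{ni}=f(x_{ni})+\varepsilon_{ni}$ and the class of weighted estimators whose weights satisfy the usual conditions and are $O(n^{-1/p})$ for some $p\ge 1$. The errors are centered and stochastically dominated, and they are arbitrary measurable functions of the terms of a standard Gaussian sequence, which may be nonstationary and may have long memory.

We first prove a Fuk–Nagaev type inequality for nonnegative functions of Gaussian variables with any correlation matrix. It shows that every estimator in the class is completely consistent, for all such errors with a moment of order greater than $p+1$, if and only if averages of $\lceil n^c\rceil$ of the first $n$ Gaussian variables have variance uniformly $o(1/\log n)$ for each $c\in(0,1]$. For stationary Gaussian sequences we also find the necessary and sufficient condition at order exactly $p+1$, the optimal order for independent errors. Berman's condition implies both criteria, so under it the required moment does not depend on the memory.

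An orthant dependent version contains the theorem of Zhang et al. (RACSAM, 2019). Under Berman's condition we apply the results to the nearest neighbor estimator. In the stationary case we also obtain the Hsu–Robbins–Erdős theorem, the Baum–Katz theorem for sample means and, for balanced regularly varying tails of index greater than one, the single big jump asymptotics.

**Keywords** Gaussian subordination · Long memory · Widely orthant dependent random variables · Weighted estimator · Complete consistency

**Mathematics Subject Classification** 62G05 · 60F15 · 60G15

## 1 Introduction

Regression errors are often both dependent and heavy tailed. Consistency theorems for such errors usually trade one feature against the other, asking for more moments as the dependence grows. This paper determines when no such trade is needed for errors generated by a Gaussian sequence.

We begin with three standard notions. Following Hsu and Robbins [11], $X_n\to a$ *completely* if $\sum_n P(|X_n-a|>t)<\infty$ for every $t>0$. A sequence $\{\varepsilon_n\}$ is *stochastically dominated* by $X\ge0$ if $P(|\varepsilon_n|>t)\le CP(X>t)$ for all $n$ and $t\ge0$. The third notion is due to Wang et al. [24].

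**Definition 1.1** A sequence $\{\varepsilon_n\}$ is *widely orthant dependent* (WOD) with dominating coefficients $g(n)$ if, for all $n$ and all real $y_1,\dots,y_n$,

$$P(\varepsilon_i>y_i,\ i\le n)\le g(n)\prod_{i=1}^nP(\varepsilon_i>y_i),\qquad P(\varepsilon_i\le y_i,\ i\le n)\le g(n)\prod_{i=1}^nP(\varepsilon_i\le y_i).$$

The model is

$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\quad n\ge1. \tag{1.1}$$

The design points $x_{ni}$ are nonrandom and lie in a compact set $A\subset\mathbb R^d$, the function $f:A\to\mathbb R$ is unknown, and $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as $(\varepsilon_1,\dots,\varepsilon_n)$. The weighted estimator of Stone [22] and Georgiev [9] is

$$f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}, \tag{1.2}$$

with nonrandom weights. Unless stated otherwise, $x$ is a fixed continuity point of $f$. For $p\ge1$ we call the weights *$p$-admissible* if

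- $(H_1)$ $\sum_iW_{ni}(x)\to1$;
- $(H_2)$ $\sup_n\sum_i|W_{ni}(x)|<\infty$;
- $(H_3)$ $\sum_i|W_{ni}(x)|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$;
- $(H_4)$ $\max_i|W_{ni}(x)|=O(n^{-1/p})$.

The property of interest is

$$f_n(x)\to f(x)\quad\text{completely.} \tag{1.3}$$

For i.i.d. errors the right moment has order $p+1$; see Pruitt [18] and Remark 1.2. For WOD errors with $g(n)=O(n^{\lambda/p})$, $0\le\lambda<1$, Wang et al. [25] used a moment of order $2p+\lambda$. Zhang et al. [27] asked whether the dependence parameter must appear in the moment condition, and removed it.

**Theorem A** ([27]) *Let $\{\varepsilon_n\}$ be WOD with mean zero and $g(n)=O(n^\lambda)$ for some $\lambda\ge0$. If it is stochastically dominated by $X$ with $EX^{2p}<\infty$, then (1.3) holds for $p$-admissible weights.*

The simulation in [27] uses Gaussian errors with a negative correlation at lag one. If that sign is reversed, Theorem A no longer applies. Indeed, a standard Gaussian pair with correlation $\rho>0$ satisfies $\log P(Z_1>y,Z_2>y)\sim-y^2/(1+\rho)$, so it has no finite dominating coefficient. Thus [27] leaves its question open for the usual model of positive dependence with arbitrary marginals, $\varepsilon_n=G(Z_n)$ with $\{Z_n\}$ Gaussian.

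Regression with long memory errors was studied by Hall and Hart [10] and, for errors of this form, by Csörgő and Mielniczuk [7]. For sums of functions of Gaussian variables, Taqqu [23] and Moldavskaya [15] proved laws of the iterated logarithm, and Beśka and Ciesielski [5] proved a strong law under summable correlations. Nourdin and Nualart [17] and the recent papers [3, 13, 14] treat the Breuer–Major invariance principle and related moment inequalities. The basic hypothesis there is that some power of the correlations is summable.

A direct use of moment bounds brings the trade-off back. If the correlations decay like $k^{-\alpha}$ with $0<\alpha<1$, the method of [17] bounds the $L^r$ norm of an average of $k$ consecutive errors by $Ck^{-\alpha/2}$. Markov's inequality with $k\asymp n^{1/p}$ then requires $r>2p/\alpha$. For logarithmic decay this argument fails for every $r$. We show that the memory need not enter the moment condition, and we find exactly how much memory is allowed.

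Throughout, $\{Z_n\}$ is a jointly Gaussian sequence of $N(0,1)$ variables with correlations $\rho_{ij}$. In the stationary case we write $\rho_{ij}=\rho(|i-j|)$.

**Definition 1.2** A sequence $\{\zeta_n\}$ is *subordinated* to $\{Z_n\}$ if $\zeta_n=G_n(Z_n,\xi_n)$, where the $G_n$ are Borel functions and the $\xi_n$ are i.i.d. and independent of $\{Z_n\}$. A sequence $\{\varepsilon_n\}$ is *WOD relative to* $\{Z_n\}$ if there is a subordinated sequence $\{\zeta_n\}$ with the same one-dimensional marginals such that, for all $n$ and $y_1,\dots,y_n$,

$$\begin{aligned}P(\varepsilon_i>y_i,\ i\le n)&\le g(n)P(\zeta_i>y_i,\ i\le n),\\ P(\varepsilon_i\le y_i,\ i\le n)&\le g(n)P(\zeta_i\le y_i,\ i\le n).\end{aligned} \tag{1.4}$$

Subordinated sequences include Gaussian copula models and stochastic volatility models $\sigma(Z_n)\xi_n$, and they satisfy (1.4) with $g\equiv1$. For independent $Z_n$, (1.4) is Definition 1.1.

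Write $[n]=\{1,\dots,n\}$ and $R_S=(\rho_{ij})_{i,j\in S}$, and let $\|\cdot\|$ denote the operator norm on matrices. For $1\le m\le n$ put

$$v_n(m)=\max_{S\subset[n],\,|S|=m}\operatorname{Var}\Big(\frac1m\sum_{i\in S}Z_i\Big),\qquad \tau_n(m)=\max_{S\subset[n],\,|S|=m}\frac{\|R_S\|}{m}.$$

We use a variance condition and a cluster condition.

- **(V)** For every $c\in(0,1]$, $\ v_n(\lceil n^c\rceil)\log n\to0$.
- **(C)** For every $c>0$, $\ \displaystyle\sup_n\max_{i\le n}\sum_{j\le n}n^{-c(1-\rho_{ij}^2)}I(|\rho_{ij}|>1/2)<\infty$.

Our main results are the following.

**Theorem 1.1** *For any standard Gaussian sequence $\{Z_n\}$, the following are equivalent.*

*(a) Condition (V) holds.*

*(b) For the errors $\varepsilon_n=Z_n$, (1.3) holds for every $f$, every $p\ge1$ and all $p$-admissible weights.*

*(c) For every $f$, every $p\ge1$ and all $p$-admissible weights, (1.3) holds whenever $\{\varepsilon_n\}$ has mean zero, is WOD relative to $\{Z_n\}$ with $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, and is stochastically dominated by $X$ with $EX^r<\infty$ for some $r>p+1$.*

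Thus the Gaussian errors alone decide the question for all their nonlinear, heavy-tailed transformations. At the critical order $p+1$, clusters of almost perfectly correlated variables also matter.

**Theorem 1.2** *In (i) and (ii), let the weights be $p$-admissible, and let $\{\varepsilon_n\}$ have mean zero and be stochastically dominated by $X$ with $EX^{p+1}<\infty$.*

*(i) If (V) and (C) hold and $\{\varepsilon_n\}$ is subordinated to $\{Z_n\}$, then (1.3) holds.*

*(ii) If (V) holds, $\sup_{|i-j|\ge k}|\rho_{ij}|\to0$ as $k\to\infty$, and $\{\varepsilon_n\}$ is WOD relative to $\{Z_n\}$ with $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, then (1.3) holds.*

*(iii) Conversely, let $\{Z_n\}$ be stationary and suppose that (V) or (C) fails. Then there are $p\ge1$, $p$-admissible weights for $f\equiv0$, and a function $G$ with $EG(Z_1)=0$ and $E|G(Z_1)|^{p+1}<\infty$, such that (1.3) fails for $\varepsilon_n=G(Z_n)$.*

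Both theorems rest on the next inequality. It holds for every correlation matrix and needs no smoothness or monotonicity of the functions involved. We write $\|X\|_r=(E|X|^r)^{1/r}$.

**Theorem 1.3** *Let $X_1,\dots,X_n$ be nonnegative and subordinated to $Z_1,\dots,Z_n$. Put $U=\sum_iX_i$ and $X^*=\max_iX_i$. Let $0<\eta<1$, and let $m\le n$ and $N$ be positive integers with $48N\tau_n(m)\le\eta^3$. Then*

$$E\big[U^NI(mX^*\le U)\big]\le\Big(\frac1{1-\eta}\sum_{i=1}^n\|X_i\|_{1+\eta}\Big)^N. \tag{1.5}$$

*Consequently, for every $t>0$,*

$$P(U>t)\le P\Big(X^*>\frac tm\Big)+\Big(\frac{\sum_i\|X_i\|_{1+\eta}}{(1-\eta)t}\Big)^N. \tag{1.6}$$

**Remark 1.1** Berman's condition [4], familiar from extreme value theory, reads

$$\sup_{|i-j|\ge k}|\rho_{ij}|=o(1/\log k). \tag{B}$$

It implies (V), because splitting the pairs at distance $\sqrt m$ gives $v_n(m)\le3m^{-1/2}+o(1/\log m)$. It implies (C), because the sums in (C) then have boundedly many terms. So the moment of order $p+1$ suffices for every polynomial rate of decay. The $o$ in (B) cannot be replaced by $O$. The function $\rho(k)=1/\log(e+k)$ is a correlation function by Pólya's criterion, and it violates (V).

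**Remark 1.2** The order $p+1$ cannot be lowered. For i.i.d. errors and equal weights on $\lfloor n^{1/p}\rfloor$ observations, the series defining (1.3) with $f\equiv0$ is comparable to $\sum_kk^{p-1}P(|\varepsilon_1+\dots+\varepsilon_k|>tk)$. By Baum and Katz [2], its convergence for all $t$ forces $E|\varepsilon_1|^{p+1}<\infty$. Since $p+1\le2p$, Theorem 1.2(ii) with independent $Z_n$ contains Theorem A.

**Remark 1.3** For independent variables $\tau_n(m)=1/m$, and (1.6) has the form of the classical Fuk–Nagaev inequality [16], with an exponent proportional to $m$. In general $m$ is replaced in the exponent by $1/\tau_n(m)$. The proof combines three known ideas: the Gaussian Hölder inequality [6, 12], bounding a tail by counting sub-tuples [19], and the barrier method of Batson, Spielman and Srivastava [1].

## 2 Applications to nearest neighbor estimation and sample means

Let $k_n=\lfloor n^{1/p}\rfloor$ with $p>1$. The nearest neighbor estimator gives weight $1/k_n$ to each of the $k_n$ design points closest to $x$, with ties broken by index. Let $d_n(x)$ be the largest distance from $x$ to these points.

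**Theorem 2.1** *Assume (B). Let $\{\varepsilon_n\}$ have mean zero, be WOD relative to $\{Z_n\}$ with $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, and be stochastically dominated by $X$. Let $f_n$ be the nearest neighbor estimator.*

*(i) If $EX^{p+1}<\infty$ and $d_n(x)\to0$, then (1.3) holds.*

*(ii) If $EX^{2p}<\infty$, $f$ is continuous on $A$ and $\sup_{x\in A}d_n(x)\to0$, then $\sup_{x\in A}|f_n(x)-f(x)|\to0$ completely.*

So for this estimator the moment in Theorem A already gives uniform consistency. The next result carries the theorems of Hsu and Robbins [11], Erdős [8] and Baum and Katz [2] for sample means, and the single big jump asymptotics (see [16]), over to long memory.

**Theorem 2.2** *Let $\{Z_n\}$ be stationary and satisfy (B). Let $\varepsilon_n=G(Z_n,\xi_n)$ be subordinated to it, and put $S_n=\varepsilon_1+\dots+\varepsilon_n$.*

*(i) Let $r>1$. Then*

$$\sum_{n=1}^\infty n^{r-2}P\Big(\max_{k\le n}|S_k|>tn\Big)<\infty\quad\text{for all }t>0$$

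*if and only if $E|\varepsilon_1|^r<\infty$ and $E\varepsilon_1=0$.*

*(ii) Suppose that $E\varepsilon_1=0$, that $\bar F(y)=P(\varepsilon_1>y)$ is regularly varying with index $-\alpha$ for some $\alpha>1$, and that $P(\varepsilon_1<-y)=O(\bar F(y))$ as $y\to\infty$. Then $P(S_n>tn)\sim n\bar F(tn)$ for every $t>0$.*

Part (i) fails for every $r>1$ when $\rho(k)=1/\log(e+k)$ and $\varepsilon_n=Z_n$, since then $P(|S_n|>tn)\ge n^{-t^2}$ for large $n$. Theorems 2.1 and 2.2 are proved in Section 6.

## 3 Some lemmas

The letter $C$ denotes constants that do not depend on $n$. Choose unit vectors $h_1,\dots,h_n\in\mathbb R^n$ with $\langle h_i,h_j\rangle=\rho_{ij}$. Then

$$\operatorname{Var}\Big(\sum_ia_iZ_i\Big)=\Big\|\sum_ia_ih_i\Big\|^2,\qquad \|R_S\|=\Big\|\sum_{i\in S}h_ih_i^{\mathsf T}\Big\|.$$

The first lemma is the Gaussian Hölder inequality, a form of the Brascamp–Lieb inequality.

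**Lemma 3.1** *Let $S$ be finite and let $X_i$, $i\in S$, be nonnegative and subordinated to $\{Z_n\}$. If $\operatorname{diag}(p_i)_{i\in S}-R_S$ is positive semidefinite, then*

$$E\prod_{i\in S}X_i\le\prod_{i\in S}\|X_i\|_{p_i}.$$

*In particular, all $p_i$ may be taken equal to any number that is at least $\|R_S\|$.*

For $X_i=F_i(Z_i)$ this is Theorem 1(i) of Chen, Dafnis and Paouris [6]. The general case follows by integrating out the $\xi_i$ and using Jensen's inequality, since $p_i\ge1$.

**Lemma 3.2** *(i) If $\pi$ is a probability vector on $[n]$ with $\max_i\pi_i\le1/m$, then $\|\sum_i\pi_ih_ih_i^{\mathsf T}\|\le\tau_n(m)$.*

*(ii) Under (V), $\tau_n(\lceil n^c\rceil)\log n\to0$ for every $c\in(0,1]$.*

*(iii) Under (V), for every $\eta\in(0,1)$,*

$$D_n(\eta):=\max_{i\le n}\#\{j\le n:|\rho_{ij}|>\eta\}=n^{o(1)}.$$

**Proof** The probability vectors bounded by $1/m$ form a polytope whose extreme points are the uniform distributions on sets of size $m$. Convexity gives (i). It also shows that $v_n(m)$ is nonincreasing in $m$.

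For (ii), let $m=\lceil n^c\rceil$, $m_0=\lceil n^{c/2}\rceil$ and $v=v_n(m_0)$. Every $T\subset[n]$ satisfies

$$\Big\|\sum_{i\in T}h_i\Big\|\le|T|\sqrt v+\min(|T|,m_0).$$

Let $a$ be a unit vector with at most $m$ nonzero coordinates. Apply this bound to the sets $\{i:a_i>y\}$ and $\{i:a_i<-y\}$, and integrate over $y>0$. We have $\sum_i|a_i|\le\sqrt m$, and any $m_0$ of the $|a_i|$ sum to at most $\sqrt{m_0}$. Hence

$$\Big\|\sum_ia_ih_i\Big\|\le\sqrt{mv}+2\sqrt{m_0}.$$

Therefore $\tau_n(m)\le2v+8m_0/m=o(1/\log n)$.

For (iii), suppose that $|\rho_{ij}|>\eta$ for all $j$ in a set $S$ of size $m$. Then $\|R_S\|\ge\sum_{j\in S}\langle h_i,h_j\rangle^2\ge m\eta^2$. By (ii) this is impossible for $m=\lceil n^c\rceil$ and large $n$. $\square$

The next lemma is the key step. Barrier arguments have been used for random vectors in [21] and for column selection in [26]. Here we need a dimension-free lower bound on the probability that a whole random sample has norm close to one.

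**Lemma 3.3** *Let $\pi$ be a probability vector on $[n]$ with $\|\sum_i\pi_ih_ih_i^{\mathsf T}\|\le\tau$. Let $0<\eta<1$ and $48N\tau\le\eta^3$. If $i_1,\dots,i_N$ are drawn independently from $\pi$, then*

$$P\Big(\Big\|\sum_{l=1}^Nh_{i_l}h_{i_l}^{\mathsf T}\Big\|\le1+\eta\Big)\ge(1-\eta)^N.$$

**Proof** For a positive semidefinite matrix $M$ and $u>\|M\|$, define

$$B_k(u,M)=(uI-M)^{-k}-u^{-k}I\quad(k=1,2),\qquad\Psi(u,M)=\operatorname{tr}B_1(u,M).$$

Both $B_1$ and $B_2$ are positive semidefinite. Moreover $\partial_u\Psi=-\operatorname{tr}B_2$, and $\operatorname{tr}B_2$ is nonincreasing in $u$. Hence, for $\Delta>0$,

$$\Psi(u+\Delta,M)+\Delta\operatorname{tr}B_2(u+\Delta,M)\le\Psi(u,M). \tag{3.1}$$

Put $\Delta=\eta/(2N)$, $u_l=1+\eta/2+l\Delta$ and $M_l=\sum_{j\le l}h_{i_j}h_{i_j}^{\mathsf T}$. Note that $1-1/u_l\ge\eta/3$. Let $\mathcal E_l$ be the event

$$\|M_l\|<u_l\quad\text{and}\quad\Psi(u_l,M_l)\le6l/\eta.$$

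The event $\mathcal E_0$ is certain and $u_N=1+\eta$. It therefore suffices to prove that $P(\mathcal E_{l+1}\mid i_1,\dots,i_l)\ge1-\eta$ on $\mathcal E_l$, for $l<N$.

Fix $i_1,\dots,i_l$ for which $\mathcal E_l$ holds. Write $M=M_l$, $u=u_{l+1}$, $h=h_{i_{l+1}}$, and

$$\beta_k=h^{\mathsf T}B_k(u,M)h,\qquad b=\operatorname{tr}B_2(u,M).$$

For a fixed positive semidefinite $B$ we have $Eh^{\mathsf T}Bh\le\tau\operatorname{tr}B$. Thus $E\beta_1\le6N\tau/\eta$ by (3.1), and $E\beta_2\le\tau b$. By Markov's inequality, the bounds

$$\beta_1\le\eta/6,\qquad\beta_2\le\eta\Delta b/6 \tag{3.2}$$

both hold except with probability at most $36N\tau/\eta^2+12N\tau/\eta^2\le\eta$. (If $b=0$, then $\beta_2=0$.)

Assume (3.2). Then

$$1-h^{\mathsf T}(uI-M)^{-1}h=1-u^{-1}-\beta_1\ge\eta/6>0,$$

so $uI-M-hh^{\mathsf T}$ is positive definite. The Sherman–Morrison formula and (3.1) give

$$\Psi(u,M+hh^{\mathsf T})=\Psi(u,M)+\frac{u^{-2}+\beta_2}{1-u^{-1}-\beta_1}\le\Psi(u,M)+\Delta b+\frac6\eta\le\Psi(u_l,M)+\frac6\eta.$$

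Hence $\mathcal E_{l+1}$ holds. $\square$

**Proof of Theorem 1.3** Let $\mathcal T$ be the nonrandom set of tuples $(i_1,\dots,i_N)\in[n]^N$ with $\|\sum_lh_{i_l}h_{i_l}^{\mathsf T}\|\le1+\eta$. Since $1+\eta<2$, each such tuple has distinct entries.

Fix an outcome with $U>0$ and $mX^*\le U$, and set $\pi_i=X_i/U$. Then $\max_i\pi_i\le1/m$, so Lemma 3.2(i) allows us to apply Lemma 3.3 with $\tau=\tau_n(m)$. This yields the pointwise inequality

$$(1-\eta)^NU^NI(mX^*\le U)\le\sum_{(i_1,\dots,i_N)\in\mathcal T}X_{i_1}\cdots X_{i_N},$$

which is trivial for all other outcomes. By Lemma 3.1, each product on the right has expectation at most $\prod_l\|X_{i_l}\|_{1+\eta}$. Extending the sum to $[n]^N$ proves (1.5). If $U>t$ and $X^*\le t/m$, then $mX^*\le U$, so (1.6) follows from Markov's inequality. $\square$

In the rest of this section, $p\ge1$ and $C_0$ are fixed and the weights $w_i=w_{ni}$ satisfy

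$$w_i\ge0,\qquad\sum_{i=1}^nw_i\le1,\qquad\max_iw_i\le C_0n^{-1/p}. \tag{3.3}$$

For $0<\delta<1/p$ define

$$T_i=\max\{-n^{-\delta},\min(w_i\varepsilon_i,n^{-\delta})\},\qquad J=\{i\le n:w_i|\varepsilon_i|>n^{-\delta}\},\qquad q_i=P(i\in J).$$

Then

$$\Big|\sum_iw_i\varepsilon_i\Big|\le\Big|\sum_iT_i\Big|+\sum_{i\in J}w_i|\varepsilon_i|. \tag{3.4}$$

If $\sup_iE|\varepsilon_i|^r<\infty$, Markov's inequality and (3.3) give

$$q_i\le Cn^{r\delta}w_i^r,\qquad\sum_iq_i^b\le Cn^{rb\delta-(rb-1)/p}\quad\text{for }b\ge1/r. \tag{3.5}$$

**Lemma 3.4** *Assume (V). Let $\{\varepsilon_n\}$ have mean zero and be WOD relative to $\{Z_n\}$ with $g(n)=O(n^\lambda)$. Suppose that $\sup_iE|\varepsilon_i|^r<\infty$ for some $r>1$. Then, for all $t>0$, $K>0$ and $\delta\in(0,1/p)$,*

$$P\Big(\Big|\sum_iT_i\Big|>t\Big)=O(n^{-K}),$$

*uniformly over the weights satisfying (3.3).*

**Proof** Taking limits in (1.4) shows that $\{-\varepsilon_n\}$ satisfies the same hypotheses. Since $t$ is arbitrary, it suffices to bound $P(\sum_iT_i>2t)$. Indices with $w_i=0$ contribute nothing and are omitted from the sums below.

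Choose $B>0$ with $B^{1-r}\sup_iE|\varepsilon_i|^r\le t$, and put $L=B+\sup_i\|\varepsilon_i\|_r$. Define

$$\phi_i(y)=B+\max\{-B,\min(y,n^{-\delta}/w_i)\}.$$

These functions are nonnegative, continuous and nondecreasing, and $\|\phi_i(\varepsilon_i)\|_r\le L$. Since $E\varepsilon_i=0$,

$$E\phi_i(\varepsilon_i)\le B+E|\varepsilon_i|I(|\varepsilon_i|>B)\le B+t.$$

Let $V=\sum_iw_i\phi_i(\varepsilon_i)$ and $\mu=EV\le L$. For large $n$ we have $w_iB\le n^{-\delta}$ for all $i$. Then $T_i\le w_i(\phi_i(\varepsilon_i)-B)$, and so

$$\sum_iT_i\le V-\mu+t,\qquad w_i\phi_i\le2n^{-\delta}. \tag{3.6}$$

Let $X_i=w_i\phi_i(\zeta_i)$ and $U=\sum_iX_i$, with $\zeta_i$ as in (1.4). For every positive integer $N$,

$$EV^N\le g(n)EU^N. \tag{3.7}$$

To see this, expand the power and write each factor $\phi_i(\varepsilon_i)^k$ as $\int_0^\infty I(\phi_i(\varepsilon_i)^k>y)\,dy$. The resulting events are upper orthants, to which (1.4) applies.

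For $0<\eta<\min(1,r-1)$ define $\theta$ by $1/(1+\eta)=1-\theta+\theta/r$. Interpolation and the arithmetic–geometric mean inequality give

$$\|\phi_i(\zeta_i)\|_{1+\eta}\le\|\phi_i(\zeta_i)\|_1^{1-\theta}L^\theta\le E\phi_i(\zeta_i)+\theta L.$$

As $\theta\to0$ when $\eta\to0$, we can fix $\eta$, depending only on $L$, $r$ and $t$, such that

$$\frac1{1-\eta}\sum_i\|X_i\|_{1+\eta}\le\frac{\mu+\theta L}{1-\eta}\le\mu+\frac t2.$$

Take $m=\lceil n^{\delta/2}\rceil$ and $N=\lfloor\eta^3/(48\tau_n(m))\rfloor$. By Lemma 3.2(ii), $N/\log n\to\infty$. On the event $mX^*>U$ we have $U<2mn^{-\delta}\le t/2$ for large $n$. Theorem 1.3 therefore gives $EU^N\le2(\mu+t/2)^N$. By (3.6) and (3.7),

$$P\Big(\sum_iT_i>2t\Big)\le P(V>\mu+t)\le2g(n)\Big(\frac{L+t/2}{L+t}\Big)^N.$$

The right side does not depend on the weights and decays faster than any power of $n$. $\square$

The next two lemmas control the set $J$. The use of hypercontractivity to separate large values of a subordinated sequence appears in Sly and Heyde [20].

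**Lemma 3.5** *Assume (V). Let $\{\varepsilon_n\}$ be subordinated to $\{Z_n\}$, with $\sup_iE|\varepsilon_i|^r<\infty$ for some $r>1$. Let $0<\rho<1$ and $\gamma<\min\{2r-2,\ 2r/(1+\rho)-1\}$. Then, for all sufficiently small $\delta$,*

$$\sum_{i\ne j:\ |\rho_{ij}|\le\rho}P(i\in J,\ j\in J)=O(n^{-\gamma/p}).$$

*In particular, this holds for some $\gamma>r-1$.*

**Proof** By Lemma 3.1, $P(i\in J,j\in J)\le(q_iq_j)^{1/(1+|\rho_{ij}|)}$. Choose $0<\eta<\min(\rho,r-1)$ with $2r/(1+\eta)-2>\gamma$. By (3.5), the pairs with $|\rho_{ij}|\le\eta$ contribute at most

$$\Big(\sum_iq_i^{1/(1+\eta)}\Big)^2\le Cn^{2r\delta-(2r/(1+\eta)-2)/p}.$$

By the inequality $ab\le(a^2+b^2)/2$, the pairs with $\eta<|\rho_{ij}|\le\rho$ contribute at most

$$D_n(\eta)\sum_iq_i^{2/(1+\rho)}\le CD_n(\eta)\,n^{2r\delta-(2r/(1+\rho)-1)/p}.$$

Lemma 3.2(iii) completes the proof. $\square$

The following lemma adapts the counting of large observations used in [27].

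**Lemma 3.6** *Suppose that $\sup_{|i-j|\ge k}|\rho_{ij}|\to0$ and that $\{\varepsilon_n\}$ is WOD relative to $\{Z_n\}$ with $g(n)=O(n^\lambda)$. Let $y_{ni}\in(0,\infty]$ satisfy $\sum_{i\le n}P(|\varepsilon_i|>y_{ni})^{2/3}=O(n^{-\kappa})$ for some $\kappa>0$. Then there is an integer $K$ such that*

$$\sum_nP\big(\#\{i\le n:|\varepsilon_i|>y_{ni}\}\ge K\big)<\infty.$$

**Proof** Choose an integer $N$ with $N\kappa>\lambda+1$, and then $k$ with $|\rho_{ij}|\le1/(2N)$ for $|i-j|\ge k$. Put $K=2Nk$. Among any $K$ exceedances there are $N$ of the same sign whose indices are at mutual distance at least $k$. Such an index set $S$ has $\|R_S\|\le3/2$. By (1.4) and Lemma 3.1, the $n$th probability is at most

$$2g(n)\Big(\sum_iP(|\varepsilon_i|>y_{ni})^{2/3}\Big)^N=O(n^{\lambda-N\kappa}).\qquad\square$$

**Lemma 3.7** *If $\{\varepsilon_n\}$ is stochastically dominated by $X$ with $EX^{p+1}<\infty$, then*

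$$\sum_n\sum_{i\le n}E\min(w_{ni}|\varepsilon_i|,1)^{p+2}<\infty.$$

*In particular, $\max_iw_{ni}|\varepsilon_i|\to0$ completely.*

**Proof** Since $\min(y,1)^{p+2}\le y\min(y,1)^{p+1}$, domination and (3.3) bound the inner sum by $CE[X\min(n^{-1/p}X,1)^{p+1}]$. It remains to note that

$$\sum_n\min(n^{-1/p}X,1)^{p+1}\le\int_0^\infty\min(y^{-1/p}X,1)^{p+1}\,dy=(p+1)X^p.\qquad\square$$

## 4 Proof of Theorem 1.1

We start with a reduction that is also used in Section 5. For mean zero errors,

$$|Ef_n(x)-f(x)|\le\sum_i|W_{ni}(x)|\,|f(x_{ni})-f(x)|+|f(x)|\,\Big|\sum_iW_{ni}(x)-1\Big|.$$

Split the first sum according to whether $\|x_{ni}-x\|\le a$. Continuity at $x$ and $(H_1)$–$(H_3)$ then show that the bias tends to zero. The positive and negative parts of the weights satisfy (3.3) after division by a constant. So (1.3) follows once we show, for weights satisfying (3.3), that

$$\sum_iw_{ni}\varepsilon_i\to0\quad\text{completely.} \tag{4.1}$$

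**(a) implies (c).** By (3.5),

$$P(J\ne\emptyset)\le Cn^{r\delta-(r-1)/p}.$$

Since $r>p+1$, this is summable for small $\delta$. Now (4.1) follows from (3.4) and Lemma 3.4.

**(c) implies (b).** Take $\varepsilon_n=\zeta_n=Z_n$.

**(b) implies (a).** Suppose that (V) fails. Then there are $c\in(0,1]$, $b>0$, integers $n_l$ with $n_{l+1}>2n_l$, and sets $S_l\subset[n_l]$ of size $\lceil n_l^c\rceil$ such that

$$\operatorname{Var}\Big(\frac1{|S_l|}\sum_{i\in S_l}Z_i\Big)\ge\frac b{\log n_l}.$$

Let $f\equiv0$. Use equal weights on $S_l$ when $n_l\le n<2n_l$, and the weights $1/n$ for all other $n$. These weights are $(1/c)$-admissible. With $t=\sqrt{b/2}$, for large $l$ and $n_l\le n<2n_l$,

$$P(|f_n(x)|>t)\ge P\Big(|Z_1|>\sqrt{(\log n_l)/2}\Big)\ge n_l^{-1/2}.$$

The $l$th block contributes at least $n_l^{1/2}$ to the series, so (b) fails. $\square$

## 5 Proof of Theorem 1.2

For (i) and (ii) put $r=p+1$. By the reduction in Section 4, (3.4) and Lemma 3.4, it suffices to prove for some $\delta\in(0,1/p)$ that

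$$\sum_{i\in J}w_i|\varepsilon_i|\to0\quad\text{completely.} \tag{5.1}$$

**Proof of (i).** Let $\Omega_n$ be the event that $|\rho_{ij}|>1/2$ for all $i,j\in J$. Take $\delta$ small. Lemma 3.5 with $\rho=1/2$ and $\gamma>p$ gives $\sum_nP(\Omega_n^c)<\infty$. Since $r/p>1$, (3.5) gives $\max_iq_i\le1/n$ for large $n$.

Put $s=p+2$ and

$$X_i=\min(w_i|\varepsilon_i|,1)I(i\in J),\qquad a_i=\|X_i\|_s,\qquad Q_{ij}=n^{-(1-\rho_{ij}^2)/s^2}I(|\rho_{ij}|>1/2).$$

Let $i\ne j$ and $|\rho_{ij}|>1/2$. The exponents $u=1+(s-1)\rho_{ij}^2$ and $v=s/(s-1)$ satisfy $(u-1)(v-1)=\rho_{ij}^2$, so Lemma 3.1 applies to them. Together with Hölder's inequality it gives

$$EX_iX_j^{s-1}\le\|X_i\|_u\,a_j^{s-1}\le q_i^{1/u-1/s}a_ia_j^{s-1}.$$

Since $1/u-1/s\ge(s-1)(1-\rho_{ij}^2)/s^2$, we obtain

$$EX_iX_j^{s-1}\le a_i(Q_{ij}a_j)^{s-1}. \tag{5.2}$$

For $i=j$, (5.2) holds with equality.

On $\Omega_n$ we have

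$$\Big(\sum_iX_i\Big)^s=\sum_iX_i\Big(\sum_{j:\,|\rho_{ij}|>1/2}X_j\Big)^{s-1}.$$

Apply Minkowski's inequality in $L^{s-1}(X_i\,dP)$ to the $i$th term, then (5.2), and then Hölder's inequality. This gives

$$E\Big[\Big(\sum_iX_i\Big)^sI(\Omega_n)\Big]\le\sum_ia_i(Qa)_i^{s-1}\le\|a\|_{\ell^s}\|Qa\|_{\ell^s}^{s-1}.$$

The matrix $Q$ is symmetric and nonnegative, and its row sums are bounded uniformly in $n$ by (C). So its norm on $\ell^s$ is bounded, and the right side is at most $C\sum_iEX_i^s$. For $0<t<1$ it follows that

$$P\Big(\sum_{i\in J}w_i|\varepsilon_i|>t\Big)\le P(\Omega_n^c)+Ct^{-s}\sum_iE\min(w_i|\varepsilon_i|,1)^s.$$

Lemma 3.7 now gives (5.1).

**Proof of (ii).** Since $r\ge2$, (3.5) gives $\sum_iq_i^{2/3}=O(n^{-1/(4p)})$ for small $\delta$. By Lemma 3.6, $\sum_nP(|J|\ge K)<\infty$ for some $K$. When $|J|<K$, the sum in (5.1) is at most $K\max_iw_i|\varepsilon_i|$, and Lemma 3.7 applies.

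**Proof of (iii).** If (V) fails, use the example in Section 4 with $G(z)=z$. Assume from now on that (V) holds and (C) fails.

*Step 1: large clusters.* Put $\theta_j=1-\rho(j)^2$ and $\Lambda_n(\theta)=\{0\le j<n:\theta_j\le\theta\}$. For some $c>0$ the sums

$$\sum_{j=0}^{n-1}n^{-2c\theta_j}I(\theta_j<3/4)$$

are unbounded. Suppose that $|\Lambda_n(\theta)|\le Kn^{c\theta}$ for all $n\ge2$ and $0\le\theta<3/4$. The identity $n^{-2c\theta_j}=2c\log n\int_{\theta_j}^\infty n^{-2c\theta}\,d\theta$ would then bound these sums by $2K$, a contradiction.

Hence there is a sequence of pairs $(n,\theta)$, indexed by $l$, with $\theta<3/4$, such that $\Lambda=\Lambda_n(\theta)$ and $m=|\Lambda|$ satisfy $mn^{-c\theta}\to\infty$. We usually suppress the index $l$, and we take $l$ large. Both $m$ and $n$ tend to infinity. Lemma 3.2(iii) gives $m\le D_n(1/2)=n^{o(1)}$, and therefore $\theta\to0$.

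*Step 2: the support of the weights.* Put

$$p=4+4/c,\qquad b=\lceil n^{1/p}/m\rceil,\qquad k=bm\sim n^{1/p}.$$

Since $bD_n(1/2)\le n$, a greedy choice gives a set $T\subset[n]$ of size $b$ with $|\rho_{ii'}|\le1/2$ for distinct $i,i'\in T$.

The sets $i+\Lambda$, $i\in T$, are disjoint. Indeed, if $i+j=i'+j'$ with $j,j'\in\Lambda$, then the lines spanned in $L^2$ by $Z_i$ and $Z_{i'}$ both make an angle at most $\arcsin\sqrt\theta$ with the line spanned by $Z_{i+j}$. Thus $|\rho_{ii'}|\ge1-2\theta>1/2$, which forces $i=i'$. The union $S_l$ of these sets has $k$ elements and lies in $[2n]$.

*Step 3: the probability that some cluster is high.* Let $q=m^p/k^{p+1}$. Then $q=n^{-1-1/p+o(1)}$, so $n^{-2}\le q\le n^{-1}$. Define $u$ by $P(Z_1>u)=q$, and put $u'=u/\sqrt{1-\theta}$ and $q'=P(Z_1>u')$. We have $u'^2-u^2\le2\theta u^2$ and $e^{-u^2/2}\ge q\ge n^{-2}$. The asymptotics of the Gaussian tail therefore give

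$$q'\ge\tfrac12qe^{-\theta u^2}\ge\tfrac12qn^{-4\theta}\ge\tfrac12qm^{-4/c}. \tag{5.3}$$

For $i\in T$, let $E_i$ be the event that $Z_i>u'$ and that $|Z_{i+j}|>u$ for at least $m/4$ indices $j\in\Lambda$. Given $Z_i=z>u'$, the law of $Z_{i+j}$ is symmetric about $\rho(j)z$, and $|\rho(j)z|>u$. So the fraction of $j\in\Lambda$ with $|Z_{i+j}|>u$ has conditional mean at least $1/2$. It is therefore at least $1/4$ with conditional probability at least $1/3$, and $P(E_i)\ge q'/3$.

For distinct $i,i'\in T$, Lemma 3.1 gives $P(E_i\cap E_{i'})\le(q')^{4/3}$. Since $b(q')^{1/3}\le n^{1/p-1/3}\to0$, Bonferroni's inequality and (5.3) yield

$$nP\Big(\bigcup_{i\in T}E_i\Big)\ge\frac{nbq'}4\ge\frac n{8k^p}\,m^{p-1-4/c}=\frac n{8k^p}\,m^3\to\infty. \tag{5.4}$$

*Step 4: the counterexample.* Let $F_l(z)=(k/m)I(|z|>u)$. Then $EF_l(Z_1)^{p+1}=2/m\to0$. Pass to a subsequence along which $n_{l+1}>3n_l$ and $\sum_l\|F_l(Z_1)\|_{p+1}<1/8$. Set $F=\sum_lF_l$ and $G=F-EF(Z_1)$. Then $G(Z_1)$ is centered and belongs to $L^{p+1}$, and $EF(Z_1)<1/8$.

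Let $f\equiv0$. For sample sizes $\nu\in[2n_l,3n_l)$ use equal weights on $S_l$, and otherwise use the weights $1/\nu$. These weights are $p$-admissible. On $\bigcup_iE_i$,

$$\frac1k\sum_{j\in S_l}G(Z_j)>\frac1k\cdot\frac m4\cdot\frac km-\frac18=\frac18.$$

By (5.4), $\sum_\nu P(|f_\nu(x)|>1/8)=\infty$. $\square$

## 6 Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1** If $d_n(x)\to0$, the nearest neighbor weights are $p$-admissible. So (i) follows from Theorem 1.2(ii) and Remark 1.1.

For (ii), uniform continuity of $f$ makes the bias tend to zero uniformly. The weight vector at $x$ is determined by the signs of the affine functions $\|x-x_{ni}\|^2-\|x-x_{nj}\|^2$. Hence there are only $O(n^{2d})$ different weight vectors. By Lemma 3.4 and a union bound, the maximum of $|\sum_iT_i|$ over these vectors tends to zero completely.

For each of them, $J$ is contained in $J'=\{i\le n:|\varepsilon_i|>k_nn^{-\delta}\}$. So the last term in (3.4) is at most $|J'|\max_{i\le n}|\varepsilon_i|/k_n$. Since $P(i\in J')\le Cn^{-2+2p\delta}$, Lemma 3.6 applies for small $\delta$ and gives $\sum_nP(|J'|\ge K)<\infty$ for some $K$. Finally, $EX^{2p}<\infty$ gives, for every $t>0$,

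$$\sum_nP\Big(\max_{i\le n}|\varepsilon_i|>tk_n\Big)\le C\sum_nnP(X>tk_n)<\infty.\qquad\square$$

**Proof of Theorem 2.2** If $|\rho(k)|=1$ for some $k\ge1$, then $|\rho(jk)|=1$ for all $j$, contrary to (B). Since $\rho(k)\to0$, there is thus $\rho_*\in(0,1)$ with $|\rho(k)|\le\rho_*$ for all $k\ge1$. We use the notation of Section 3 with $p=1$ and $w_i=1/n$, and put

$$\Sigma_n=\sum_{i\ne j}P(i\in J,\ j\in J).$$

*Sufficiency in (i).* For small $\delta$, Lemma 3.5 gives $\Sigma_n=O(n^{-\gamma})$ with $\gamma>r-1$. Apply Lemma 3.4 to the $n$ weight vectors $(I(i\le k)/n)_i$, $k\le n$. For every $K$ we get

$$P\Big(\max_{k\le n}|S_k|>2tn\Big)\le O(n^{-K})+\Sigma_n+nP(|\varepsilon_1|>tn).$$

For large $K$, the right side is summable against $n^{r-2}$.

*Necessity in (i).* Let $q=q(n)=P(|\varepsilon_1|>n)$. We claim that

$$P\Big(\max_{i\le n}|\varepsilon_i|>n\Big)\ge C^{-1}\min(1,nq). \tag{6.1}$$

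We may assume $q>0$. Put $\ell=\min(n,\lfloor1/q\rfloor)$ and $H=\sum_{i\le\ell}I(|\varepsilon_i|>n)$. By Lemma 3.1,

$$EH^2\le\ell q\Big(1+2\sum_{1\le k\le1/q}q^{(1-|\rho(k)|)/(1+|\rho(k)|)}\Big).$$

Let $a=(1-\rho_*)/(1+\rho_*)$. The terms with $k\le q^{-a}$ sum to at most one. For $k>q^{-a}$, (B) gives $|\rho(k)|\log(1/q)\le C$, so each term is at most $q^{1-2|\rho(k)|}\le Cq$. Thus $EH^2\le C\ell q$, and $P(H\ge1)\ge(EH)^2/EH^2$ proves (6.1).

Since $\max_{i\le n}|\varepsilon_i|\le2\max_{k\le n}|S_k|$, the hypothesis and (6.1) give $\sum_nn^{r-2}\min(1,nq(n))<\infty$. As $q(n)$ is nonincreasing, summing over $[n/2,n]$ shows that $nq(n)\to0$. Hence $\sum_nn^{r-1}q(n)<\infty$, that is, $E|\varepsilon_1|^r<\infty$.

Let $\mu=E\varepsilon_1$. If $\mu\ne0$, then for every $n$

$$P(|S_n|>|\mu|n/3)+P(|S_n-n\mu|>|\mu|n/3)\ge1.$$

Both terms are summable against $n^{r-2}$, the second by the sufficiency part. This contradicts $\sum_nn^{r-2}=\infty$, so $\mu=0$.

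*Proof of (ii).* Choose $r\in(1,\alpha)$ so close to $\alpha$ that

$$\min\{2r-2,\ 2r/(1+\rho_*)-1\}>\alpha-1.$$

The tail assumptions give $E|\varepsilon_1|^r<\infty$ and $n\bar F(n)=n^{1-\alpha+o(1)}$. By Lemma 3.5, $\Sigma_n=o(n\bar F(n))$ for small $\delta$. Fix $0<a<t/2$. By Lemma 3.4, the event

$$\Omega_n'=\Big\{|J|\le1,\ \Big|\sum_iT_i\Big|\le a\Big\}$$

has a complement of probability $o(n\bar F(n))$. On $\Omega_n'$ we have $|S_n-\sum_{i\in J}\varepsilon_i|\le2an$ for large $n$. Therefore, on $\Omega_n'$,

$$\max_{i\le n}\varepsilon_i>(t+2a)n\ \Longrightarrow\ S_n>tn\ \Longrightarrow\ \max_{i\le n}\varepsilon_i>(t-2a)n.$$

For each $y>0$, Bonferroni's inequality gives $P(\max_{i\le n}\varepsilon_i>yn)=n\bar F(yn)+O(\Sigma_n)$. By regular variation, every limit point of $P(S_n>tn)/(n\bar F(tn))$ lies between $(1+2a/t)^{-\alpha}$ and $(1-2a/t)^{-\alpha}$. Letting $a\to0$ completes the proof. $\square$
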